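# Partition Function Estimation under Self-Reducible $f$-Divergence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block and Shetty determined how many i.i.d. proposal samples are needed to estimate a partition function under an $f$-divergence bound, and contrasted their setting with self-reducible problems. We ask how far their rates can be improved when the constraint is itself self-reducible: the domain is $\{0,1\}^H$, the bound $D$ holds conditionally on every prefix, and queries may be adaptive. One exponent $q=q(f,D)$ governs the answer. If the cost may not depend on $H$, relative error $\varepsilon$ takes $\varepsilon^{-\max\{2,q\}+o(1)}$ queries, and their i.i.d. estimator already attains this exponent. For $q>2$ we prove, up to an arbitrarily small loss in the exponent, the lower bound $\varepsilon^{-2}\min\{\varepsilon^{-q},\log H\}^{1-2/q}$ against all algorithms. A splitting algorithm attains the same bound with $\log^2H$ in place of $\log H$, whereas the classical reductions cost a polynomial in $H$. For KL divergence, $q-1-\log q$ lies between $D$ and $D+0.061$.

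## 1 Introduction

There are two general approaches to estimating the normalizing constant $Z$ of a target $\nu$. The first draws independent points from a proposal $\mu$ and aggregates an unnormalized density ratio $\lambda$. Block and Shetty [2] characterized its cost under a bound $\mathrm D_f(\nu\|\mu)\le D$. For KL divergence the cost is exponential in $1/\varepsilon$, and for Hellinger distance no sample size gives small error. The second approach uses self-reducibility, the property that fixing part of a configuration leaves a problem of the same kind. Crude estimates for all subproblems can then be boosted to accurate ones, at a cost polynomial in $1/\varepsilon$ and in the number $H$ of coordinates [8, 15].

The two can be combined. Suppose that the divergence bound continues to hold after conditioning on any prefix. In autoregressive generation, this says that the target stays close to the base model however a response begins. We call $H$ the horizon and ask: *how much can self-reducibility and adaptive queries save over i.i.d. estimation under an $f$-divergence constraint?*

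The answer is expressed through a finite number $q=q(f,D)$, the *coverage exponent* (Definition 2).

**Theorem 1** (Informal version of Proposition 1 and Theorems 4 and 5). *The optimal number of adaptive queries, in the worst case over all horizons, is $\varepsilon^{-\max\{2,q\}+o(1)}$. Median-of-means on i.i.d. samples attains it. For KL divergence, $D\le q-1-\log q\le D+0.061$.*

So the cost becomes polynomial in $1/\varepsilon$, but its degree can be arbitrarily large, and no horizon-free algorithm lowers it. Very little dependence on the horizon is enough to bring the degree down to two.

**Theorem 2** (Informal version of Proposition 1 and Theorems 3 and 4). *Let $q>2$. Up to arbitrarily small changes in the outer exponents, the optimal number $n^\star$ of queries satisfies*
$$
\varepsilon^{-2}\min\{\varepsilon^{-q},\log H\}^{1-2/q}\ \lesssim\ n^\star\ \lesssim\ \varepsilon^{-2}\min\{\varepsilon^{-q},\log^2H\}^{1-2/q}.
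$$

We do not close the gap between $\log H$ and $\log^2H$.

Section 2 defines the model, Section 3 states the bounds, and Section 4 evaluates them for KL divergence. Section 5 outlines the arguments and Section 6 discusses earlier work. Complete proofs are in the appendices. The main new tools are a direct-sum bound for instances hidden at an unknown depth (Lemma 7), a depth reduction that preserves every conditional divergence constraint (Lemma 6), and a method for cloning a heavy sample exactly (Lemma 4).

## 2 Problem Setup and Preliminaries

Let $\mu$ be uniform on $\{0,1\}^H$. A *weight* is a function $\lambda\ge0$ on this set that is not identically zero. Put $Z=\mathbb E_\mu\lambda$ and $d\nu=\lambda\,d\mu/Z$.

We view prefixes as nodes of a binary tree. A node $u$ has depth $|u|$, a set $[u]$ of leaves below it, and mass $\mu(u)=2^{-|u|}$. Write $\mu_u,\nu_u$ for the measures conditioned on $[u]$, and $Z_u=\mathbb E_{\mu_u}\lambda$. For a leaf $x$, let $Z_t=Z_{x_{\le t}}$. Under $\mu$ this is a martingale, and $Z_{t+1}\le2Z_t$.

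Fix a continuous convex $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$. Fix also $0<D<f(0)+f'(\infty)$, where $f'(\infty)=\lim_{t\to\infty}f(t)/t$. Larger values of $D$ would impose no constraint.

**Definition 1.** A weight is *admissible* if $\mathrm D_f(\nu_u\|\mu_u)=\mathbb E_{\mu_u}f(\lambda/Z_u)\le D$ at every node $u$ with $Z_u>0$.

Let $n^\star(\varepsilon,H)$ be the least $n$ for which a randomized algorithm, making at most $n$ adaptive evaluations of $\lambda$, achieves $|\widehat Z-Z|\le\varepsilon Z$ with probability at least $2/3$ on every admissible weight of horizon $H$. The algorithm knows $f$ and $D$.

**Definition 2** (Coverage exponent). Let $\Psi(M)$ be the supremum of $\mu(\max_tZ_t>MZ)$ over admissible weights of all horizons. Set
$$
p=\lim_{M\to\infty}\frac{\log(1/\Psi(M))}{\log M},\qquad \frac1p+\frac1q=1.
$$

Lemma 1 shows that the limit exists and that $p\in(1,\infty]$, so $1\le q<\infty$. In particular, the coverage $\mathrm{Cov}_M=\nu(\lambda\ge MZ)$ of [2] is $O(M^{1-r})$ for every $1<r<p$.

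Logarithms are natural unless marked. Implicit constants depend only on $f$, $D$ and the auxiliary exponent ($\kappa$ or $r$) in the statement.

## 3 Main Results

### 3.1 Upper Bounds for Estimation

The baseline follows from [2] and the polynomial decay of coverage.

**Proposition 1.** *Let $\kappa>0$ and $\varepsilon,\delta\in(0,1/2)$. For admissible weights, median-of-means on i.i.d. samples has relative error at most $\varepsilon$ with probability $1-\delta$. It uses $O(\varepsilon^{-2}\log(1/\delta))$ samples if $q<2$, and $O(\varepsilon^{-q-\kappa}\log(1/\delta))$ samples if $q\ge2$.*

Adaptive queries restore the rate $\varepsilon^{-2}$ for every $f$, including the linear regime of [2].

**Theorem 3.** *If $q\ge2$, then for all $\kappa>0$, $\varepsilon\in(0,1/2)$ and $H\ge2$,*
$$
n^\star(\varepsilon,H)\lesssim\varepsilon^{-2}(\log^2H)^{1-2/q+\kappa}.
$$

Thus $O(\varepsilon^{-2}\log^2H)$ queries always suffice. The algorithm only evaluates $\lambda$ on random completions of prefixes that it has already generated.

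### 3.2 Lower Bounds

Our main result holds against arbitrary queries.

**Theorem 4.** *There is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $H\ge4\log_2(1/\varepsilon)$. Always, $n^\star(\varepsilon,H)\gtrsim\varepsilon^{-2}$. If $q>2$, then for every $\kappa>0$,*
$$
n^\star(\varepsilon,H)\gtrsim\varepsilon^{-2}\min\{\varepsilon^{-q},\log H\}^{1-2/q-\kappa}.
$$
*If $q>2$ and the queries are i.i.d. from $\mu$, then $\Omega(\varepsilon^{-q+\kappa})$ of them are needed as soon as $H\ge\varepsilon^{-C}$, for a constant $C=C(f,D)$.*

Some lower bound on $H$ is necessary, since $2^H$ queries determine $Z$.

For $q>2$ there are therefore two regimes. When $H$ is a large polynomial in $1/\varepsilon$, adaptivity lowers the exponent of $1/\varepsilon$ from $q$ to $2$. When $\log H\ge\varepsilon^{-q}$, it does not lower the exponent at all.

### 3.3 Comparison to Sampling

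By [2, Proposition 3], if $\mathrm{Cov}_M\le\varepsilon/3$, then $O(M\log(1/\varepsilon))$ proposal draws yield a sample within total variation $\varepsilon$ of $\nu$. For admissible weights this is $O(\varepsilon^{-(q-1)-\kappa})$ queries at every horizon. By Theorem 4, estimation at large horizons needs $\Omega(\varepsilon^{-\max\{2,q\}+\kappa})$.

Hence the factor of about $1/\varepsilon$ by which [2] separates counting from sampling survives both self-reducibility and adaptivity. This is consistent with the classical equivalence [8], whose reductions lose polynomial factors.

## 4 Application: KL Divergence

**Theorem 5.** *For $f(t)=t\log t-t+1$ and every $D>0$,*
$$
D\ \le\ q-1-\log q\ \le\ D+\tfrac18(\log2)^2.
$$

For example, $D=10$ gives $13.6<q<13.7$. With ten nats allowed at every prefix, horizon-free estimation costs more than $\varepsilon^{-13}$ for small $\varepsilon$, while $O(\varepsilon^{-2}\log^2H)$ queries suffice at horizon $H$.

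The value $q=2$ corresponds to $q-1-\log q=1-\log2$. So a horizon-free $O(\varepsilon^{-2})$ estimator exists for $D\le0.246$ and does not exist for $D\ge0.307$. The regimes in [2] are determined by the growth of $f$. Here a transition occurs in the radius $D$ for a single $f$.

## 5 Proof Techniques

**Proof Sketch of Theorem 4.** Take a nearly extremal weight and its truncation at height about $M$. They differ on a set of mass about $M^{-p}$, and their means differ by $\Delta\approx M^{1-p}$. We plant one of the two in each of many subtrees, at a random depth and behind random masks. Estimating $Z$ requires learning the choice in about $\Delta^2/\varepsilon^2$ subtrees. Learning one choice takes either $M^p$ blind queries or a binary search for the depth, which costs $\log H$. Setting $M^p\approx\log H$ gives the bound. The planted weight must be shallow, so that it has many possible positions, and Lemma 6 arranges this. ∎

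**Proof Sketch of Theorem 3.** Whenever a sample is unusually heavy, we would like to replace it by several samples that share a prefix with it. The natural prefix is the first one at which $Z_t$ becomes large, but binary search need not find that one, because $Z_t$ is not monotone. We instead resample from the set of leaves that would have produced the same search history. This is exactly unbiased. Such a set may be too sparse for rejection sampling, but with high probability at least one set along the search can be sampled at cost $O(\log H)$. Trying all of them costs $O(\log^2H)$. ∎

## 6 Discussion and Related Work

Two questions remain open: the exact power of $\log H$, and the exact value of $q$ for KL divergence.

**Partition Function Estimation.** The closest work is [2], which extends the analysis of importance sampling by Chatterjee and Diaconis [3]. Its lower bounds concern i.i.d. samples under a single unconditional constraint. Mathé and Novak [10] showed that adaptivity helps when integrating against unnormalized log-concave densities. Micaletto [11] estimates normalizing constants by classification, and Guo et al. [7] give optimal annealing algorithms. Both use draws from distributions other than the proposal, which our model does not supply.

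**Self-Reducibility and Guided Generation.** Proposition 1 gives a constant-factor estimate of every $Z_u$, so the method of Sinclair and Jerrum [15] applies to admissible weights at a cost polynomial in $H$. Recent analyses of backtracking [14] and sequential Monte Carlo [6] treat sampling from approximate values, with costs also polynomial in $H$. These works do not assume a divergence bound between target and proposal, which is what makes the polylogarithmic cost in Theorem 3 possible. Golowich et al. [6] show that myopic particle filters need $\Omega(\log H/\log\log H)$ particles. That result concerns sampling by a restricted family of algorithms, whereas Theorem 4 bounds the queries of every estimator.

**Weights and Splitting.** Admissibility is a dyadic $A_\infty$ condition. The fact that $p>1$ is the classical reverse Hölder phenomenon [4, 5], and we include a proof only for completeness. For KL constraints on all real intervals, the sharp equation $q-1-\log q=D$ is due to Beznosova and Reznikov [1]. Theorem 5 is a dyadic counterpart. Our algorithm builds on multilevel splitting [9] and the random choice of level of Rhee and Glynn [13]. Lemma 6 uses Maurey's empirical method [12].

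## References

1. O. Beznosova and A. Reznikov. Sharp estimates involving $A_\infty$ and $L\log L$ constants, and their applications to PDE. *Algebra i Analiz*, 2014.
2. A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
3. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
4. R. Coifman and C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.*, 1974.
5. F. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.*, 1973.
6. N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
7. H. Guo, H. Liu, X. Yang, Y. Yin and Y. Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.
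8. M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.
9. H. Kahn and T. Harris. Estimation of particle transmission by random sampling. *NBS Appl. Math. Series*, 1951.
10. P. Mathé and E. Novak. Simple Monte Carlo and the Metropolis algorithm. *J. Complexity*, 2007.
11. G. Micaletto. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, 2026.
12. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
13. C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
14. D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski and D. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
15. A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.

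## Appendix A. Technical Lemmata

**Lemma 1.** *The limit $p$ exists and exceeds $1$. There are $\alpha,\gamma\in(0,1/2)$, and for each $1<r<p$ a constant $C_1\ge1$, such that for every admissible weight, every node $u$ with $Z_u>0$, and every $M>0$,*
$$
\mu_u\Big(\max_{t\ge|u|}Z_t>MZ_u\Big)\le C_1M^{-r},\qquad \mu_u\Big(\min_{t\ge|u|}Z_t>\gamma Z_u\Big)\ge\alpha. \tag{1}
$$

*Proof.* If $\mu_u(A)=a\in(0,1)$ and $\nu_u(A)=b$, Jensen's inequality gives
$$
D\ge af(b/a)+(1-a)f\big((1-b)/(1-a)\big).
$$
As $(a,b)\to(0,1)$, the right side tends to $f'(\infty)+f(0)>D$. So for some $\alpha,\gamma\in(0,1/2)$,
$$
\mu_u(A)\le\alpha\ \Longrightarrow\ \nu_u(A)\le1-2\gamma. \tag{2}
$$
Summing over the first nodes $v$ below $u$ with $Z_v\le\gamma Z_u$ shows that $\nu_u(\min_{t\ge|u|}Z_t\le\gamma Z_u)\le\gamma$. Applying (2) to the complement gives the second bound in (1).

For $M\ge1$, the first value of $Z_t$ above $MZ$ is at most $2MZ$. Restrictions to subtrees are admissible, so $\Psi(2MM')\le\Psi(M)\Psi(M')$ for $M,M'\ge1$. Thus $k\mapsto\Psi(2^{k-1})$ is submultiplicative. Fekete's lemma and monotonicity show that $p$ exists, and the first bound in (1) follows.

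By Doob's inequality and (2), $\nu_u(\max_{t\ge|u|}Z_t>Z_u/\alpha)\le1-2\gamma$. Iterating gives $\nu(\max_tZ_t>(2/\alpha)^kZ)\le(1-2\gamma)^k$. Summing over first crossings also gives
$$
M\,\mu(\max_tZ_t>MZ)\le\nu(\max_tZ_t>MZ). \tag{3}
$$
Together these imply $p>1$. ∎

**Lemma 2.** *Let $\lambda$ be admissible and $c>0$.*

*(a) For every stopping time $\tau$, the weight $Z_\tau$ is admissible.*

*(b) The divergence of $\lambda+c$ at a node $u$ is at most $DZ_u/(Z_u+c)$.*

*(c) The weight $\min\{\lambda,c\}$ is admissible.*

*Proof.* Part (a) is conditional Jensen. Part (b) follows from convexity and $f(1)=0$.

For (c), fix a node and let $W$ and $V$ be the normalized weights there before and after truncation. Then $V=\min\{W/z,t\}$ for some $z\le1$ and $t>0$. Let $s$ be a subgradient of $f$ at $t$. At each leaf, either $W\ge V=t$ or $W\le V\le t$. In both cases convexity gives $f(W)-f(V)\ge s(W-V)$. The right side has mean zero. ∎

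## Appendix B. Proofs of Upper Bounds

### B.1 Proof of Proposition 1

Theorem 4 of [2] states that if $\int_0^M\mathrm{Cov}_t\,dt\le\varepsilon M/4$, then median-of-means has relative error at most $\varepsilon$ with probability $1-\delta$, using $O(M\varepsilon^{-1}\log(1/\delta))$ samples. By (1), $\mathrm{Cov}_t\lesssim\min\{1,t^{1-r}\}$.

If $q<2$, choose $2<r<p$. The integral is bounded, so $M\asymp1/\varepsilon$ suffices. If $q\ge2$, the integral is $O(M^{2-r})$, so $M\asymp\varepsilon^{-1/(r-1)}$ suffices. Take $r$ close to $p$. ∎

### B.2 The Search and Its Cells

We turn to Theorem 3. Fix $1<r<p\le2$. After appending ignored coordinates, assume $H=2^B$. By Proposition 1, a constant number of queries lets us rescale $\lambda$ so that $1/2\le Z\le1$ with probability $0.99$. We condition on this event.

Put $C_2=C_1(2/\gamma)^r/\alpha$. Fix an integer $R\ge4/\gamma$ with $C_2R^{1-r}\le1/16$, and set
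$$
M_0=B^{2/r},\qquad M_j=M_0R^j.
$$
Suppose for now that each node has a fixed *label* $\ell(u)\ge0$ that we can look up, with $\ell(x)=\lambda(x)$ at leaves. A label is *accurate* if $Z_u\le\ell(u)\le2Z_u$.

For $0\le t<H$ and $0\le i\le B$, let $b_i(t)$ be the least multiple of $2^{B-i}$ that exceeds $t$. Thus $H=b_0(t)\ge\dots\ge b_B(t)=t+1$. A *state* consists of an internal node $u$ and thresholds $\theta_0,\dots,\theta_B$. Its *cell* is
$$
\mathcal C=\{y\in[u]:\ \ell(y_{\le b_i(|u|)})>\theta_i\text{ for all }i\}.
$$

The search along a leaf $x$ starts at the root with all thresholds $-\infty$. It runs in rounds $j=0,1,\dots$, each with steps $k=0,\dots,B$. In step $k$ of round $j$, let $c=b_k(|u|)$ and proceed as follows.

- If $\ell(x_{\le c})>M_j$, set $\theta_k=M_j$.
- Otherwise, if $k=0$, the search *dies*.
- Otherwise, replace $u$ by $x_{\le c}$, set $\theta_k=M_j$, and set $\theta_i=-\infty$ for $i>k$.

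In the first case, the new cell is $\mathcal C\cap\{\ell(y_{\le c})>M_j\}$. In the third case $c<b_{k-1}(|u|)$, because $x\in\mathcal C$ and $\theta_{k-1}=M_j$. Hence $b_i(c)=b_i(|u|)$ for $i<k$, and $b_k(c)=b_{k-1}(|u|)$. The discarded constraints concern depths at most $c$, so the new cell is $\mathcal C\cap[x_{\le c}]$.

In either case, the new cell consists of exactly those leaves of $\mathcal C$ that make the same transition. Therefore *a uniform leaf, conditioned on its search history, is uniform on its current cell*.

**Lemma 3.** *Assume all labels are accurate. Let $\mathcal C$ be a cell reached by a step of round $j$, with node $u$. Let $\mathcal U$ consist of those first nodes $v$ below $u$ with $Z_v>M_j/\gamma$ for which $[v]$ meets $\mathcal C$. Then for all $M>0$,*
$$
\sum_{v\in\mathcal U}\mu(v)\le\mu(\mathcal C)/\alpha,\qquad \mu(\lambda>M\mid\mathcal C)\le C_2(M_j/M)^r.
$$

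*Proof.* Either $u$ is the root or $\ell(u)\le M_j$, so $Z_u\le M_j$. Hence each $v\in\mathcal U$ is strictly below $u$ and has $Z_v\le2M_j/\gamma$.

Since $[v]$ meets $\mathcal C$, the constraints at depths at most $|v|$ hold throughout $[v]$. By (1), at least an $\alpha$ fraction of $[v]$ has $Z_t>M_j$ for all $t\ge|v|$. These leaves satisfy the remaining constraints, which proves the first claim.

If $M\ge M_j/\gamma$, every leaf of $\mathcal C$ with $\lambda>M$ lies in some $[v]$ with $v\in\mathcal U$. Apply (1) at each $v$ and sum. For smaller $M$, the claimed bound exceeds one. ∎

To sample from a cell with node $u$, we repeat the following *trial*. Draw $y\sim\mu_u$ and check the constraints with finite thresholds in order of increasing depth, with one lookup per distinct depth. Reject at the first violation.

Let $T(\mathcal C)$ be the mean number of lookups in a trial. The expected number per accepted leaf is $T(\mathcal C)/\mu_u(\mathcal C)$, which we call the *price* of the cell. Every accepted trial uses the same number of lookups. So the accepted leaves are i.i.d. uniform on $\mathcal C$ and independent of the number of lookups spent.

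**Lemma 4.** *Assume all labels are accurate. Let $x$ be uniform on a cell $\mathcal C$ reached at the end of round $j$, and let $K>0$. The probability that $x$ survives round $j+1$, and that every cell it reaches in that round has price above $K$, is at most $B/(\alpha K)$.*

*Proof.* Take $\mathcal U$ from Lemma 3. If $x$ survives, its final node $u'$ has a child with label above $M_{j+1}$. Then $Z_{u'}>M_{j+1}/4\ge M_j/\gamma$, so $u'$ is at or below some $v\in\mathcal U$. Let $d_1<\dots<d_m$, where $m\le B+1$, be the distinct values of $b_i(|v|-1)$.

Consider the step $k$ at which the current node moves from a depth $t<|v|$ to a node $v'$ of depth $c\ge|v|$. No multiple of $2^{B-k}$ lies strictly between $t$ and $c$. Hence $b_i(t)=b_i(|v|-1)$ for $i\le k$. It follows that $c=d_l$ for some $l<m$, and that the new cell is
$$
\mathcal C(v')=\{y\in[v']:\ \ell(y_{\le d_i})>M_{j+1}\text{ for all }i>l\}.
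$$
If its price exceeds $K$, then $\mu(\mathcal C(v'))<\mu(v')\,T(\mathcal C(v'))/K$.

Now sum $\mu(v')\,T(\mathcal C(v'))$ over all nodes $v'$ at or below $v$ that have depth in $\{d_1,\dots,d_{m-1}\}$ and label at most $M_{j+1}$. This sum is an integral over $y\in[v]$. Call an index $l$ *low* for $y$ if $\ell(y_{\le d_l})\le M_{j+1}$. Each low index $l<m$ contributes one trial, which inspects $l+1,l+2,\dots$ up to the next low index, or up to $m$. These ranges are disjoint, so the integrand is at most $m-1\le B$.

The event in the lemma therefore has mass at most $(B/K)\sum_{v\in\mathcal U}\mu(v)$. Apply Lemma 3. ∎

### B.3 Choice of Estimator

Write $\lambda=\min\{\lambda,M_0\}+\sum_{J\ge0}\lambda_J$, where $\lambda_J=\min\{\lambda,M_{J+1}\}-\min\{\lambda,M_J\}$. Set $K=32R^2B/\alpha$ and $K'=32R^3K$.

To estimate $\mathbb E_\mu\lambda_J$, start one particle $x\sim\mu$ with mass one and run rounds $0,\dots,J$. Particles whose search dies are removed.

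In each round $j\ge1$, after each step, a particle spends at most $K'$ lookups trying to draw $R-1$ leaves from its cell. If it succeeds, it *splits*. It and the new leaves continue independently from the current state, each with a $1/R$ share of its mass, and they make no further attempts in that round.

At the end, $Y_J$ is the mass-weighted sum of $\lambda_J$ over the remaining particles.

**Lemma 5.** *For any labels, $\mathbb EY_J=\mathbb E_\mu\lambda_J$, $0\le Y_J\le M_{J+1}$, and at most $O(B^2R^J)$ lookups are made. For accurate labels, $\mathbb EY_J^2\lesssim8^{-J}M_0^{2-r}$ and the expected number of lookups is $O(1)$.*

*Proof.* An attempt depends on a particle's leaf only through its state. So, given the history of states and attempt outcomes, the particles are independent and uniform on their cells. Splitting preserves mass, and a particle that dies has $\lambda_J=0$. This proves unbiasedness and the range of $Y_J$. At most $R^j$ particles end round $j$, and each causes at most $(B+1)(K'+R)=O(B^2)$ lookups in the next round. This gives the worst-case count.

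Now assume accuracy. Round $0$ is survived with probability at most $C_1M_0^{-r}=C_1B^{-2}$. By Lemma 3, each later round is survived with conditional probability at most $\rho=C_2R^{-r}\le1/(16R)$. So the expected number of particles ending round $j$ is at most $C_1B^{-2}16^{-j}$, and the expected number of lookups is $O(1)$.

Let $V_j$ be the largest second moment of the output of a unit-mass particle that is uniform on a cell reached at the end of round $j$. Then $V_J\le M_{J+1}^2$. For $j<J$, consider such a particle in round $j+1$.

It splits with probability at most $\rho$. Given the state at the split, the $R$ outputs, rescaled to unit mass, are i.i.d. with second moment at most $V_{j+1}$. By Lemma 3, their mean is at most $C_2M_{J+1}R^{-r(J-j-1)}$.

It survives without splitting with probability at most
$$
\frac B{\alpha K}+\frac{RK}{K'}=\frac1{16R^2}.
$$
Here we used Lemma 4, together with Markov's inequality at the first cell of price at most $K$. Since also $\rho/R\le1/(16R^2)$,
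$$
V_j\le C_2^2M_{J+1}^2R^{-2r(J-j-1)}+\frac{V_{j+1}}{8R^2}.
$$
Put $U_j=V_j/M_{j+1}^2$. As $R^{2-2r}\le1/256$, we get
$$
U_j\le C_2^2R^2\,256^{-(J-j-1)}+U_{j+1}/8,\qquad U_J\le1.
$$
Hence $U_0\lesssim8^{-J}$, and $\mathbb EY_J^2\le C_1M_0^{-r}V_0\lesssim8^{-J}M_0^{2-r}$. ∎

### B.4 Completing the Proof of Theorem 3

We generate fresh labels for each run of $Y_J$. When an internal node $u$ is first looked up, apply Proposition 1 to $\mu_u$ with accuracy $1/3$ and failure probability $\zeta=8^{-J}M_{J+1}^{-2}$. Store $3/2$ times the estimate. (If $Z_u=0$, the estimate is zero.) The label is accurate with probability at least $1-\zeta$ and costs $O(J+\log2B)$ queries. We may regard all labels as drawn independently in advance, so $Y_J$ remains unbiased.

Couple this run with an ideal run in which each inaccurate label is replaced by $Z_u$. Whether the ideal run ever looks up $u$ is independent of the randomness in the label of $u$. By Lemma 5, the two runs therefore differ with probability $O(\zeta)$. On that event we use the worst-case bounds of Lemma 5. Since $\zeta M_{J+1}^2=8^{-J}$ and $\zeta B^2R^J\le1$, the actual run also has $\mathbb EY_J^2\lesssim8^{-J}M_0^{2-r}$ and $O(1)$ expected lookups.

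Draw $J$ with probability $2^{-J-1}$, draw $x\sim\mu$, and put
$$
Y=\min\{\lambda(x),M_0\}+2^{J+1}Y_J.
$$
Then $\mathbb EY=Z$. By (1) and the preceding paragraph, $\mathbb EY^2\lesssim M_0^{2-r}$, and $Y$ costs $O(\log2B)$ queries in expectation.

By Chebyshev's inequality, the average of $O(M_0^{2-r}\varepsilon^{-2})$ independent copies has relative error at most $\varepsilon$ with probability $0.9$. Abort if the cost exceeds ten times the bound on its expectation. The total failure probability is at most $0.21$, and the number of queries is
$$
O\big(\varepsilon^{-2}B^{2(2/r-1)}\log2B\big).
$$
Since $2/p-1=1-2/q$, taking $r$ close to $p$ proves the theorem. ∎

## Appendix C. Proofs of Lower Bounds

### C.1 Depth Reduction

The *law* of a weight is its distribution at a uniform leaf. We compare laws in the Wasserstein distance $W_1$, which is the $L^1$ distance between distribution functions.

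**Lemma 6.** *Let $w$ be admissible with values in $[0,N-1]$. Let $\omega\in(0,1)$ and $\Gamma=1+f(0)+f(2N)$. There is an admissible weight $g$, with values in $[1,N]$ and horizon $O((N\Gamma/\omega)^7)$, whose law is within $\omega$ of the law of $1+w$.*

*Proof.* Convexity gives $t|f'(t)|\le\max\{f(0),f(2t)\}$. Hence $f(y/z)$ is $\Gamma$-Lipschitz in each variable on $[1,N]^2$. Set
$$
\eta=\min\{\omega/2,\ D/(4N\Gamma)\},\qquad m=\lceil2N^3/\eta^3\rceil,\qquad k=\lceil2\log_2(mN/\eta)\rceil.
$$

*Phases.* Let $H'$ be the horizon of $w$, and append $m$ ignored coordinates. Let $Z_t$ be the martingale of $1+w$, and put $\tau_0=0$. Let $\sigma_i$ be the first $t\ge\tau_i$ such that either $t\ge H'$, or some child $v$ of $x_{\le t}$ has $|Z_v-Z_{\tau_i}|>\eta$. Put $\tau_{i+1}=\sigma_i+1$. These are stopping times, and
$$
|Z_{\sigma_i}-Z_{\tau_i}|\le\eta,\qquad \mathbb E(Z_{\tau_{i+1}}-Z_{\tau_i})^2\ge\tfrac12\eta^2\,\mu(\sigma_i<H').
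$$
Orthogonality of the increments gives $\mu(\tau_m<H')\le2N^2/(m\eta^2)\le\eta/N$. So the law of $\bar w=Z_{\tau_m}$ is within $\eta$ of that of $1+w$. By Lemma 2(a,b), the divergence of $\bar w$ at every node is at most $(1-1/N)D$. Let $F_v$ be the distribution function of $\bar w$ under $\mu_v$.

*Construction.* By downward induction on $i$, we build a tree $\mathcal T(v)$ for each node $v$ at which $\tau_i$ stops. For $i=m$, it is a single leaf with value $Z_v$.

For $i<m$, the function $F_v$ is a convex combination of the $F_{v'}$, where $v'$ ranges over the nodes at or below $v$ at which $\sigma_i$ stops. Each has norm at most $\sqrt N$ in $L^2[1,N]$. Drawing $2^k$ independent nodes from this combination shows that some choice has average within $\sqrt N\,2^{-k/2}$ of $F_v$ in $L^2$, and so within $N2^{-k/2}\le\eta/m$ in $L^1$. Place the chosen nodes $v'$ at the leaves of a complete binary tree of depth $k$. Give each the two subtrees $\mathcal T(v'0)$ and $\mathcal T(v'1)$. This defines $\mathcal T(v)$.

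Let $g$ be the weight on the tree built for the root. Its horizon is $m(k+1)=O((N\Gamma/\omega)^7)$. Errors add over the phases, so the law of each $\mathcal T(v)$ is within $\eta$ of $F_v$. In particular, the law of $g$ is within $2\eta\le\omega$ of that of $1+w$.

*Admissibility.* Every internal node of the final tree belongs to one of the depth-$k$ trees, built for some $v$. The law of $g$ below it is within $\eta$ of an average of laws $F_{v'}$, all with $|Z_{v'}-Z_v|\le\eta$. Its mean is then within $3\eta$ of each such $Z_{v'}$. By the Lipschitz bound, its divergence is at most $(1-1/N)D+4\Gamma\eta\le D$. ∎

### C.2 Hiding a Weight at an Unknown Depth

Fix $\Delta_0\in(0,1/2]$ such that $f(1/t)\le D/3$ whenever $|t-1|\le\Delta_0$.

**Lemma 7.** *Let $g^0,g^1$ be admissible weights of horizon $h\ge1$, with means $1-\Delta$ and $1$, where $0<\Delta\le\Delta_0$. Suppose they agree outside a set $A$ of uniform measure $a$. Let $\varepsilon\le\Delta/32$, $H\ge4\log_2(1/\varepsilon)$ and $m=\lfloor H/(2h)\rfloor\ge2$. Every $n$-query estimator with relative error $\varepsilon$ and success probability $2/3$ on admissible weights of horizon $H$ satisfies*
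$$
n\Big(a+\frac4{\log_2m}\Big)\ge10^{-4}\,\frac{\Delta^2}{\varepsilon^2}.
$$
*For i.i.d. uniform queries, $4/\log_2m$ can be replaced by $n2^{-H/2}$.*

*Proof.* Let $H_0=\lceil H/2\rceil$, and call the subtrees rooted at depth $H_0$ *blocks*. Put $s=8\varepsilon/\Delta\le1/4$. Under the hypothesis $\pm$, draw the following independently:

- for each block $c$, a type $\sigma_c\sim\mathrm{Ber}(1/2\pm s)$;
- for each block $c$, a depth $d_c$ uniform on $\{H_0+ih:0\le i<m\}$;
- for each node $u$, a uniform mask $\xi(u)\in\{0,1\}^h$.

For $x$ in block $c$, define
$$
\pi(x)=(x_{d_c+1},\dots,x_{d_c+h})\oplus\xi(x_{\le d_c}),\qquad \lambda(x)=1+g^{\sigma_c}(\pi(x)).
$$

*Every realization is admissible.* Masking is a tree automorphism. So at depths at least $d_c$ in block $c$, the constraint follows from Lemma 2(b).

At any other node, the law of $\lambda$ is a mixture of the laws of $1+g^0$ and $1+g^1$, with mean $z\in[2-\Delta,2]$. Let $z_\sigma$ be the mean of $g^\sigma$. We have the convex combination
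$$
\frac{1+g^\sigma}{z}=\frac{z_\sigma}{z}\cdot\frac{g^\sigma}{z_\sigma}+\frac{z-z_\sigma}{z}\cdot\frac1{z-z_\sigma},
$$
where $z_\sigma/z\le2/3$ and $|z-z_\sigma-1|\le\Delta$. Thus $\mathbb Ef((1+g^\sigma)/z)\le2D/3+D/3$ for both types, as required.

*Estimation gives a test.* We have $Z=2-\Delta+\Delta\bar\sigma$, where $\bar\sigma$ is the average type. By Chebyshev's inequality, $\bar\sigma$ is within $s/2$ of its mean except with probability $1/(2^{H_0}s^2)\le1/256$. On that event $\pm(Z-2+\Delta/2)\ge4\varepsilon$, while $\varepsilon Z\le2\varepsilon$.

Comparing $\widehat Z$ with $2-\Delta/2$ therefore identifies the hypothesis with probability at least $2/3-1/256$. The two laws of the transcript are at total variation distance at least $0.3$. By Pinsker's inequality, their KL divergence is at least $0.18$.

*A more informative oracle.* All blocks start closed. For a query $x$ in a closed block $c$, let $l$ be the length of its longest common prefix with an earlier query in $c$. Call the query

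- *early* if it is the first in $c$, or if $l<d_c$;
- a *hit* if $d_c\le l<d_c+h$;
- *late* if $l\ge d_c+h$.

The oracle reports this category and $\pi(x)$. If the query is a hit or $\pi(x)\in A$, the oracle *opens* the block, revealing its type, depth and masks. These answers determine $\lambda(x)$.

The transcript does not depend on the types of closed blocks, and all other data have the same law under both hypotheses. Each opening thus contributes $\mathrm{KL}(\mathrm{Ber}(1/2+s)\,\|\,\mathrm{Ber}(1/2-s))\le16s^2$ to the chain rule, and nothing else contributes. Hence
$$
\mathbb E_+[\text{number of opened blocks}]\ge\frac{0.18}{16s^2}\ge10^{-4}\,\frac{\Delta^2}{\varepsilon^2}. \tag{4}
$$

*Openings through $A$.* An early query uses a new mask, so its value $\pi(x)$ is a fresh uniform point. We may generate these values from an independent tape and define the masks from them. A late query repeats an earlier value, which lies outside $A$ because the block is still closed. So the expected number of openings without a hit is at most $an$.

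*Openings through hits.* Fix a block $c$. Condition on the algorithm's coins, the tape, and the data of all other blocks. Whether $c$ is ever queried is now determined. Until $c$ opens, the transcript depends on $d_c$ only through the answers "early" and "late". The queries to $c$ therefore form a binary decision tree, each vertex of which is a hit for at most one value of $d_c$. Fewer than $2^t$ values lead to a hit within $t$ queries.

Let $n_c$ be the number of queries to $c$. Removing the conditioning,
$$
\mathbb P(c\text{ is opened by a hit})\le\frac{2^t}m\,\mathbb P(n_c\ge1)+\mathbb P(n_c>t)\le\Big(\frac{2^t}m+\frac1{t+1}\Big)\mathbb En_c.
$$
For $t=\lfloor\frac12\log_2m\rfloor$, the factor in parentheses is at most $4/\log_2m$. Summing over $c$ and comparing with (4) proves the first claim.

A hit requires two queries in one block. For i.i.d. queries, the expected number of such pairs is at most $n^22^{-H/2}$, which proves the second claim. ∎

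### C.3 Proof of Theorem 4

Take $\varepsilon_0=\Delta_0/32$. Lemma 7 with $h=1$, $g^1\equiv1$ and $g^0\equiv1-\Delta_0$ gives $n^\star\gtrsim\varepsilon^{-2}$.

Now let $q>2$, so that $1<p<2$, and let $M$ be large. Choose an admissible weight with $Z=1$ and $\mu(\max_tZ_t>M)\ge\Psi(M)/2$. Stop it when $Z_t$ first exceeds $M$. The resulting weight $w$ is admissible and satisfies
$$
\mathbb Ew=1,\qquad w\le2M,\qquad \mu(w>M)\ge\Psi(M)/2.
$$
Since $f$ is nonnegative and nondecreasing on $[1,\infty)$, this shows that $f(M)\le2D/\Psi(M)=M^{p+o(1)}$. So $f$ grows at most polynomially.

Apply Lemma 6 with $N=2M+1$ and $\omega=M^{-3}$. We obtain an admissible $g$ of horizon $h\le M^{O(1)}$, with $1\le\mathbb Eg\le3$. Put
$$
g^1=g/\mathbb Eg,\qquad g^0=\min\{g,M/2\}/\mathbb Eg.
$$
Both are admissible, the second by Lemma 2(c). Couple $g$ and $w$ so that $\mathbb E|g-1-w|\le\omega$. For $M\ge8$, the parameters of Lemma 7 satisfy
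$$
a=\mu(g>M/2)\le\Psi(M/4)+\omega,\qquad \tfrac13\big(M\Psi(M)/4-\omega\big)\le\Delta\le Na.
$$
Hence $a\le M^{-p+o(1)}$ and $\Delta=M^{1-p+o(1)}$.

Let $L=\min\{\varepsilon^{-q},\log H\}$, assume without loss of generality that $\kappa<1$, and take $M=L^{(1-\kappa)/p}$. As $L\to\infty$,
$$
a\le L^{-(1-\kappa)+o(1)},\qquad \Delta=L^{-(1-\kappa)/q+o(1)}.
$$
Since $\varepsilon\le L^{-1/q}$, we have $32\varepsilon\le\Delta\le\Delta_0$ for large $L$. Also $h\le(\log H)^{O(1)}$, so $\log_2m\ge L/2$ for large $L$. Lemma 7 gives
$$
n^\star\ge\varepsilon^{-2}L^{(1-\kappa)(1-2/q)-o(1)}\ge\varepsilon^{-2}L^{1-2/q-\kappa}
$$
once $L$ exceeds a constant. For bounded $L$, the bound $n^\star\gtrsim\varepsilon^{-2}$ suffices.

For i.i.d. queries, take $L=\varepsilon^{-q}$ instead. Then $h\le\varepsilon^{-O(1)}$, so $m\ge2$ when $H\ge\varepsilon^{-C}$ with $C$ large. We may assume $n\le\varepsilon^{-q}$, in which case $n2^{-H/2}\le1/L$. The second form of Lemma 7 gives $n\gtrsim\varepsilon^{-q+q\kappa}$. Replace $\kappa$ by $\kappa/q$. ∎

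## Appendix D. Proof of Theorem 5

The function $s\mapsto s-1-\log s$ increases from $0$ to $\infty$ on $[1,\infty)$. For $s>1$, write $r=s/(s-1)$.

**Lower bound on $q$.** Choose $s$ with $s-1-\log s=D$. The density $W(z)=z^{-1/r}/s$ on $(0,1]$ satisfies $\int W\log W=D$. If $x$ begins with exactly $i<H$ zeros, let $\lambda(x)$ be the average of $W$ on $(2^{-i-1},2^{-i}]$. Let $\lambda(0^H)$ be its average on $(0,2^{-H}]$.

Below any node containing a one, $\lambda$ is constant. Below $0^i$, by scaling, the normalized weight has the law of a conditional expectation of $W$. So $\lambda$ is admissible by Jensen's inequality. The node $0^i$ has mass $2^{-i}$ and average $2^{i/r}$. Hence $p\le r$, that is, $q\ge s$.

**Upper bound on $q$.** Choose any $s>1$ with $s-1-\log s>D+(\log2)^2/8$, and put $\eta=r-1$. For an admissible weight with $Z=1$, let
$$
X=\log\lambda,\qquad S=\max_t\log Z_t,\qquad N=\mathbb E_\nu e^{\eta S}.
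$$
Let $Q$ be the law of a pair $(x,y)$ with density $N^{-1}\eta e^{\eta y}\mathbb I[y<S(x)]$ with respect to the product of $\nu$ and Lebesgue measure. Under $Q$, the difference $S-y$ is exponential with rate $\eta$ and independent of $x$. By Jensen's inequality applied to $S-X$,
$$
\mathbb E_Q[X-y]+\log\mathbb E_Qe^{y-X}\ \ge\ \frac1\eta+\log\frac\eta{1+\eta}\ =\ s-1-\log s. \tag{5}
$$

Let $v$ be the first node on $x$ with $\log Z_v>y$, and let $G=\log Z_v-y$ be the overshoot. Given $(y,v)$, the leaf $x$ has law $\nu_v$. We have $\mathbb E_{\nu_v}\log(\lambda/Z_v)\le D$ and $\mathbb E_{\nu_v}[Z_v/\lambda]\le1$. So the left side of (5) is at most $D+\mathbb E_QG+\log\mathbb E_Qe^{-G}$.

When $y<0$, the node $v$ is the root, which gives $\mathbb E_Q[G;\,y<0]=1/(\eta N)$. The variable $G'=G\,\mathbb I[y\ge0]$ lies in $[0,\log2]$ and satisfies $G'\le G$. Hoeffding's lemma applied to $G'$ yields
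$$
s-1-\log s\ \le\ D+\frac{(\log2)^2}8+\frac1{\eta N}.
$$
By the choice of $s$, this bounds $N$ uniformly over admissible weights. Markov's inequality and (3) then give $\Psi(M)\lesssim M^{-r}$. Hence $p\ge r$, that is, $q\le s$. Taking the infimum over such $s$ completes the proof. ∎
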